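# Non-parametric estimation of the spectral density of a randomly sampled Gaussian process: the exact sampling condition

Claude

*Autonomous unpublished manuscript*

**Résumé.** Pour un processus gaussien à accroissements stationnaires observé à des instants de renouvellement, nous donnons une condition nécessaire et suffisante pour qu'un estimateur de la densité spectrale vérifie le même théorème limite central qu'en temps continu. Elle porte sur les durées les plus courtes, et non sur la durée moyenne.

**Abstract.** A Gaussian process with stationary increments is observed at renewal times. The durations have an unknown law with finite mean, regular near zero. We give a necessary and sufficient condition for some estimator of the spectral density to satisfy, uniformly, the central limit theorem available for a continuous path. The condition involves a resolution determined by the short durations, not the mean duration. For Poisson sampling it holds however slowly the mesh tends to zero. We also obtain the integrated squared error and the minimax rate.

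## 1. Introduction

Let $X$ be a centred Gaussian process with stationary increments and spectral density $f$,
$$X(t)=\int_{\mathbb R}(e^{it\eta}-1)f^{1/2}(\eta)\,dW(\eta),\qquad \mathbb EX(t)^2=\int_{\mathbb R}|e^{it\eta}-1|^2f(\eta)\,d\eta .$$
We suppose that $f(\eta)=O(|\eta|^{-2H-1})$ at infinity for some $H>0$. Fractional Brownian motion is the standard example. One path is recorded on $[0,T_n]$ at random times with mean spacing $\delta_n\to0$, and we wish to estimate $f(\xi)$ for $\xi>0$.

A continuous path gives a central limit theorem (CLT) at rate $T_n^{(1-\alpha)/2}$, where $T_n^{-\alpha}$ is the bandwidth. It also gives an expansion of the mean integrated squared error (MISE). Bardet, Bertrand and Billat (2008, Théorème 4.1) state that both survive sampling if the durations have at least three moments and the mesh is small enough. In the best case they need $T_n\delta_n^{1+H}\to0$. Bardet and Bertrand (2010) prove a CLT with more than two moments, at best under $T_n\delta_n^{1+(H\wedge1)}\to0$.

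We show that the exact condition is
$$T_n^{1-\alpha}\,r_n^{4H+2}\longrightarrow0,\tag{1}$$
where $r_n$ is the resolution defined in Section 2. For $H<1$, $r_n$ is the order of the *shortest* observed duration. A first moment suffices, and one estimator works for all the duration laws considered. If (1) fails, no estimator satisfies the CLT uniformly. If the distribution function of the durations vanishes at zero to an order at most $4(H\wedge1)+2$, then (1) always holds, and no relation between $T_n$ and $\delta_n$ is needed.

Section 2 lists the hypotheses. Section 3 treats a continuous path. Section 4 reviews earlier methods, constructs the estimator and proves the main result, Theorem 4.1. Section 5 applies it to the usual duration laws.

## 2. Hypotheses and notation

Fix $H,\beta,M>0$ and a band $\Omega=[\omega_0,\omega_1]$ interior to a compact interval $\Omega'\subset(0,\infty)$. Put
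$$\varpi_{j,\sigma}(\eta)=\eta^{-2j}(1+\eta^2)^\sigma,\qquad \bar f=\varpi_{2,\,3/2-H}.$$
Thus $\bar f$ behaves like $\eta^{-4}$ at zero and like $|\eta|^{-2H-1}$ at infinity.

**(F)** *The density belongs to the class $\mathcal F=\mathcal F(M)$ of even functions with $\int(1\wedge\eta^2)f<\infty$ and $0\le f\le M\bar f$, whose $\beta$-Hölder norm on $\Omega'$ is at most $M$.*

**(S)** *We have $t_0=0$ and $t_{i+1}-t_i=\delta_nL_i$. The $L_i$ are positive, i.i.d. and independent of $X$, with mean $1$ and distribution function $F$. Moreover $\delta_n\to0$ and $T_n=n\delta_n\to\infty$. We observe $(t_i,X(t_i))$ for $t_i\le T_n$.*

**(D)** *One of the following holds.*

- *(a) $F$ vanishes near $0$ and has a non-zero absolutely continuous component. We then put $\gamma=\infty$.*
- *(b) On some interval $(0,x_0)$, $F$ has a positive density $g$, and $xg(x)/F(x)\to\gamma\in(0,\infty]$ as $x\to0$.*

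For $0<x\le1$ define
$$V(x)=\begin{cases}x^{2H},&H<1,\\ x^2\log(e/x),&H=1,\\ x^2,&H>1,\end{cases}\qquad J_n(x)=nF(x)\frac{x^{4H}}{V(x)^2}.$$
In case (b), let $\epsilon_n\to0$ solve $J_n(\epsilon_n)=1$. In case (a), put $\epsilon_n=1$. The **resolution** and the critical order are
$$r_n=\delta_n\epsilon_n,\qquad \gamma_H=4(H\wedge1)+2 .$$

In case (b), $F(x)/x^{\gamma'}$ is increasing near $0$ if $\gamma'<\gamma$ and decreasing if $\gamma'>\gamma$. Hence, on a neighbourhood of $0$ independent of $n$,
$$\begin{aligned}&\text{if }\gamma>\gamma_H,&&x^{-4H-2-2\rho}J_n(x)\text{ is increasing for some }\rho>0;\\ &\text{if }\gamma\le\gamma_H,&&J_n(x)\ge c_\rho\, n\,x^{4H+2+2\rho}\text{ for every }\rho>0.\end{aligned}\tag{2}$$

**Remark 2.1.**

- Conditions (F1) and (F2) of Bardet, Bertrand and Billat imply $f\le M\bar f$ for some $M$. Away from the finitely many singular points that they allow, they give (F) with $\beta=1$.
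- As in their hypothesis (T), the horizon is deterministic. The number of observations is $n(1+o_P(1))$.
- Hypothesis (D) covers the exponential, gamma, Weibull, uniform, log-normal and inverse Gaussian laws, and Pareto laws with finite mean. Laws outside (D) are treated in part iv) of Theorem 4.1.
- For $H<1$ in case (b), $nF(\epsilon_n)=1$. So $\min_{i<n}(t_{i+1}-t_i)$ has exact order $r_n$ in probability.

We usually write $T,\delta$ for $T_n,\delta_n$, and we take $n$ large. Constants $c,C$ do not depend on $n$, $\xi\in\Omega$ or $f\in\mathcal F$. We fix an integer $p\ge2H+2$. The Fourier transform of a measure is $\hat a(\eta)=\int e^{it\eta}a(dt)$, and likewise on $\mathbb R^2$. The Dirac mass at $z$ is $\mathsf D_z$.

## 3. Wavelet analysis of a continuous path

### Pointwise estimation of the spectral density

Let $\psi$ be a smooth even wavelet supported in $[-1,1]$, with $\int\psi=0$ and $\hat\psi\ne0$ on $\Omega$. The second derivative of a narrow even bump will do. Let $y_t$ be the measure $\psi(z-t)dz$, and let $Y(t)=\int X\,dy_t$ be the wavelet coefficient. The process $Y$ is stationary, with spectral density $f_Y=\hat\psi^2f\le C$.

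Let $k$ be smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. This is a flat-top window in the sense of Politis and Romano (1995). For $\alpha\in(0,1)$ put
$$\lambda=T^\alpha,\qquad v_n=\sqrt{\lambda/T},\qquad \kappa(u)=\frac{k(u/\lambda)\cos(\xi u)}{\pi\hat\psi(\xi)^2},$$
$$\hat f_n(\xi)=\frac1T\int_0^\lambda\kappa(u)\int_0^TY(s)Y(s+u)\,ds\,du .$$

**Proposition 3.1.** *Uniformly in $f\in\mathcal F$ and $\xi\in\Omega$,*
$$\mathbb E\hat f_n(\xi)=f(\xi)+O(\lambda^{-\beta}),\qquad \operatorname{Var}\hat f_n(\xi)=v_n^2\big(\|k\|_2^2f(\xi)^2+o(1)\big).$$
*Let $\alpha>1/(2\beta+1)$. Under every sequence $f_n\in\mathcal F$ such that $f_n(\xi)$ has a limit $f_\infty$,*
$$T^{(1-\alpha)/2}\big(\hat f_n(\xi)-f_n(\xi)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\|k\|_2^2f_\infty^2\big).\tag{3}$$

**Proof.** The mean is $\hat\psi(\xi)^{-2}\int\frac{\lambda}{2\pi}\hat k(\lambda(\xi-\eta))f_Y(\eta)d\eta$. The kernel $\hat k/2\pi$ is a Schwartz function of integral one whose moments of positive order vanish. This gives the bias.

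We have $\hat f_n=\iint G(s,t)Y(s)Y(t)\,ds\,dt$ with the symmetric kernel $G(s,t)=\kappa(t-s)\mathbf 1_{[0,T]}(s\wedge t)/2T$. The variance is $2\iint|\hat G|^2f_Y\otimes f_Y$. Replacing $s\wedge t$ by $s$ changes $G$ by $O(\lambda/T)=o(v_n)$ in $L^2$. It turns $|\hat G(\eta,\eta')|^2$ into
$$|\hat{\mathbf 1}_{[0,T]}(\eta+\eta')|^2|\hat\kappa(\eta')|^2/4T^2 .$$
This density concentrates at $\pm(\xi,-\xi)$, and its mass is equivalent to $v_n^2\|k\|_2^2/(2\hat\psi(\xi)^4)$. The variance formula follows.

Finally, $\hat f_n-\mathbb E\hat f_n$ is a weighted sum of independent centred $\chi^2_1$ variables. By Schur's test and $f_Y\le C$, the weights are $O(\lambda/T)=o(v_n)$. Lyapunov's theorem gives (3). ∎

### How to compare two quadratic forms?

Call a compactly supported signed measure on $\mathbb R$ or $\mathbb R^2$ *admissible* if it annihilates affine functions in each variable. On $\mathbb R$ put $\|a\|^2=\int|\hat a|^2\bar f$. On $\mathbb R^2$ put
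$$\|m\|^2=\iint|\hat m|^2\,\bar f\otimes\bar f,\qquad [m]=\int|\hat m(\eta,-\eta)|\bar f(\eta)d\eta,\qquad R(m)=\|m^{\rm s}\|^2+[m^{\rm s}]^2,$$
where $m^{\rm s}$ is the symmetrization of $m$. Then $R^{1/2}$ is a seminorm and $R(m)\le\|m\|^2+[m]^2$. The formulas for the mean and variance of $Q(m)=\iint X(s)X(t)\,m(ds,dt)$ give
$$\mathbb E\,Q(m)^2\le2M^2R(m)\qquad(f\in\mathcal F).\tag{4}$$

We have $\hat f_n(\xi)=Q(m_\xi)$, where
$$m_\xi=\frac1T\int_0^\lambda\kappa(u)\int_0^Ty_s\otimes y_{s+u}\,ds\,du .$$
The computations in the preceding proof show that $R(m_\xi)\le C$.

**Lemma 3.1.** *Let the measures $a_t$ be carried by $[t-r,t+r]$ and annihilate polynomials of degree less than $j$. Then*
$$\int\Big|\int\hat a_t(\eta)dt\Big|^2\varpi_{j,\sigma}(\eta)d\eta\le C_{r,j,\sigma}\iint|\hat a_t(\eta)|^2\varpi_{j,\sigma}(\eta)\,d\eta\,dt .$$
*The same holds on $\mathbb R^2$, with $t\in\mathbb R^2$, annihilation in each variable and the product weight.*

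**Proof.** The $j$-th primitive of $a_t$ is carried by the same interval, so we may take $j=0$. The weighted norm is then the Sobolev norm of order $\sigma$. Let $\chi\in C_c^\infty$ equal $1$ near $[-r,r]$, and put $\chi_t=\chi(\cdot-t)$. For a test function $\varphi$,
$$|a_t(\varphi)|\le C\|a_t\|_{H^\sigma}\|\chi_t\varphi\|_{H^{-\sigma}}.$$
Plancherel's theorem in $t$ and Peetre's inequality give
$$\int\|\chi_t\varphi\|_{H^{-\sigma}}^2dt=C\iint|\hat\chi(\eta-\eta')|^2|\hat\varphi(\eta')|^2(1+\eta^2)^{-\sigma}d\eta\,d\eta'\le C\|\varphi\|_{H^{-\sigma}}^2 .$$
Conclude by the Cauchy–Schwarz inequality and duality. The proof on $\mathbb R^2$ is identical. ∎

**Lemma 3.2.** *Let $E_u\subset[0,T]$ have measure $|E_u|\ge T-\Lambda\ge T/2$, and put*
$$m^E=\int_0^\lambda\frac{\kappa(u)}{|E_u|}\int_{E_u}y_s\otimes y_{s+u}\,ds\,du .$$
*Then $R(m^E-m_\xi)\le Cv_n^2\Lambda/T$.*

**Proof.** Since $\hat y_s(\eta)\hat y_{s+u}(-\eta)$ does not depend on $s$, we have $[m^E-m_\xi]=0$. For the other norm, use Lemma 3.1 and
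$$\int_0^T\Big(\frac{\mathbf 1_{E_u}}{|E_u|}-\frac1T\Big)^2ds=\frac1{|E_u|}-\frac1T\le\frac{2\Lambda}{T^2}.\qquad∎$$

## 4. Estimation of the spectral density from a path observed at random discrete times

### 4.1 Other existing methods

**Reweighted periodograms.** For stationary processes, Brillinger (1972), Masry (1978) and Lii and Masry (1994) remove aliasing by dividing by the density of the observed lags. That density must be known. In Masry's construction its reciprocal must also be locally integrable, which excludes $\gamma>2$. We use this weighting inside a proof, together with Parzen's (1963) normalization by the available length at each lag. Bosserhoff, Francisci and Stelzer (2026) study parametric spectral estimation under renewal sampling.

**Discretized wavelets and optimized weights.** The two papers discussed in the introduction bound the error of a Riemann sum, and this produces their mesh conditions. The 2010 paper allows dependent durations, which we do not. Bronez (1988) and Geoga and Beckman (2025) fit the weights of a linear filter to the observation times. We fit the whole quadratic form by minimizing a worst-case error, in the spirit of optimal recovery (Donoho, 1994).

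**Impossibility results.** Srivastava and Sengupta (2010) show that a hard minimum spacing prevents identification. They modify the covariance at lags below that spacing. Our lower bound starts from their idea. For $H\ge1$ we must also modify lags that are observed many times.

### 4.2 Construction and error of the estimator

Consider the symmetric admissible measures $A=\sum A_{ij}\mathsf D_{t_i}\otimes\mathsf D_{t_j}$ carried by the observed times. On this finite-dimensional space, $A\mapsto R(A-m_\xi)$ is strictly convex and coercive. Let $A^*$ be its minimizer, and set
$$\tilde f_n(\xi)=\sum_{i,j}A^*_{ij}X(t_i)X(t_j),\qquad R_n(\xi)=R(A^*-m_\xi).$$
This estimator uses $H$, but not $F$, $\delta_n$ or $M$. By (4),
$$\mathbb E\big[(\tilde f_n(\xi)-\hat f_n(\xi))^2\mid(t_i)\big]\le2M^2R_n(\xi).\tag{5}$$

To control the long gaps, let $\nu\ge1$ satisfy $\mathbb EL^\nu<\infty$, and put
$$\Gamma_n=\sum_{t_i\le T}(\delta L_i+2)\mathbf 1\{L_i>\delta^{-1/\nu}\},\qquad B_n=\{\Gamma_n\le T/10\}.$$
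Since $\mathbb P(L>\delta^{-1/\nu})=o(\delta)$, Wald's identity gives $\mathbb E\Gamma_n=o(T)$. Hence $\mathbb P(B_n)\to1$.

If $\mathbb EL^2<\infty$, each summand has variance $O(\delta)$. Chebyshev's inequality, applied to $t_{2n}$ and to the first $2n$ summands, then gives $\mathbb P(B_n^c)=O(1/T)$. As $R_n(\xi)\le R(m_\xi)\le C$,
$$\mathbb E[\mathbf 1_{B_n^c}R_n(\xi)]=o(v_n^2)\quad\text{if }\mathbb EL^2<\infty.\tag{6}$$

**Proposition 4.1.** *Assume (S) and (D), and take $\nu=1$. Uniformly in $\xi\in\Omega$,*
$$\mathbb E[\mathbf 1_{B_n}R_n(\xi)]\le o(v_n^2)+Cr_n^{4H+2}.$$
*If $\gamma\le\gamma_H$, then $r_n^{4H+2}=o(v_n^2)$.*

**Proof.** It suffices to exhibit one good measure $A$. It may depend on $F$ and on auxiliary randomness.

*Step 1: weights.* Let $U=\sum_{j\ge0}F^{*j}$. We use Stone's decomposition (Stone, 1966; Asmussen, 2003, §VII.1). It states that if $F$ has mean $1$ and a non-zero absolutely continuous component, then $U=u_1(x)dx+U_2$. Here $U_2$ is a finite positive measure, and $u_1\ge0$ is bounded and tends to $1$ at infinity.

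Choose a constant $a$ and a scale $h$ as follows.

- In case (a), take $a$ so large that $u_1\ge1/2$ on $[a,\infty)$. Put $h=a\delta$.
- In case (b), take $a\le1/2$ so small that (2) and $g(x)\ge cF(x)/x$ hold on $(0,2a]$. Put $h=r_n$.

In case (b), $F^{*j}$ dominates a continuous positive density on $(ja/4,ja/2)$ for each $j\ge2$, and these intervals cover $[a,\infty)$. So in both cases $U\ge c\,dx$ on $[a,\infty)$. There is therefore a bounded $w\ge0$, vanishing on $[0,a)$, with
$$w\,dU=\mathbf 1_{[a,\infty)}dx,\qquad \delta\int_{1/\delta}^{4/\delta}|1-w|\,dU\le\delta U_2(\mathbb R)+\delta\int_{1/\delta}^{4/\delta}|u_1-1|\,dx\to0.\tag{7}$$

Let $\Pi$ be the stationary renewal process on $\mathbb R$ with durations $\delta L$. Its law is invariant under translations and reflections. Its non-negative points can be written $\tau_0+t_i$, where $\tau_0$ is independent of $(t_i)$ and $\mathbb P(\tau_0\le1)\to1$. Now $R$ is translation invariant, and $\mathbf 1_{B_n}R_n$ is independent of $\tau_0$. We may therefore translate $m_\xi$ by $\tau_0$, work on $B'=B_n\cap\{\tau_0\le1\}$, and build $A$ from $\Pi\cap[1,T]$.

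*Step 2: unbiased wavelet coefficients.* Let $I_t^+$ be the indicator that both $[t-5,t-4]$ and $[t-3,t-2]$ meet $\Pi$. On this event, let $\tau_1,\tau_2$ be their first points, and put
$$c_z=\mathsf D_z-\frac{z-\tau_1}{\tau_2-\tau_1}\mathsf D_{\tau_2}-\frac{\tau_2-z}{\tau_2-\tau_1}\mathsf D_{\tau_1},\qquad W_z=\delta\,w\Big(\frac{z-\tau_2}\delta\Big).$$
The measure $c_z$ is admissible. For $|z-t|\le12$ and $0\le j\le p$,
$$|\partial_z^j\hat c_z(\eta)|\le C(1\wedge\eta^2)(1+|\eta|)^j.\tag{8}$$

Let $\mathcal G_t$ be generated by $\Pi$ up to and including its first point in $[t-3,\infty)$. Define
$$y_t^+=I_t^+\sum_{z\in\Pi}W_z\psi(z-t)c_z,\qquad e_t^+=y_t^+-I_t^+y_t .$$
The renewal property and (7) give $\mathbb E[y_t^+\mid\mathcal G_t]=I_t^+\int\psi(z-t)c_z\,dz=I_t^+y_t$. Thus $e_t^+$ is conditionally centred. It depends only on $\Pi\cap[t-5,t+1]$.

By the law of large numbers and (7), on $\{I_t^+=1\}$ the measure $\sum W_z\mathsf D_z$ tends weakly, in probability, to Lebesgue measure on $[t-1,t+1]$. Moreover, if $N$ counts the points in an interval of fixed length, every moment of $\delta N$ is bounded. Hence
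$$\mathbb E|\hat e_t^+(\eta)|^4\le C(1\wedge\eta^8),\qquad \mathbb E|\hat e_t^+(\eta)|^4\to0\quad\text{for each }\eta.\tag{9}$$
These expectations do not depend on $t$. Define $I_t^-,y_t^-,e_t^-$ by reflection about $t$.

Put $S=[6,T-\lambda-12]$ and
$$E_u=\{s\in S:I_s^+=1\}\ \ (u\le10),\qquad E_u=\{s\in S:I_s^-I_{s+u}^+=1\}\ \ (u>10).$$
An empty unit interval lies in a gap longer than $1$. On $B'$, therefore, $|E_u|\ge T-\lambda-18-4\Gamma_n\ge T/2$. By Lemma 3.2, replacing $m_\xi$ by $m^E$ costs $o(v_n^2)$ in expectation. We approximate the parts $u>10$ and $u\le10$ of $m^E$ separately.

*Step 3: long lags.* For $u>10$, replace $y_s\otimes y_{s+u}$ by $y_s^-\otimes y_{s+u}^+$. The error is
$$\Delta=\int_{10}^\lambda\frac{\kappa(u)}{|E_u|}\int_S\big(I_{s+u}^+\,e_s^-\otimes y_{s+u}+y_s^-\otimes e_{s+u}^+\big)\,ds\,du .$$
Lemma 3.1, (9) and dominated convergence give $\mathbb E\mathbf 1_{B'}\|\Delta\|^2=o(\lambda/T)$.

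Let $M_u(\eta)$ be the Fourier transform of the inner integral at $(\eta,-\eta)$. The variable $\hat y_s^-(\eta)\hat e_{s+u}^+(-\eta)$ is centred given $\mathcal G_{s+u}$, because $y_s^-$ depends only on points in $[s-1,s+5]$. It is $\mathcal G_{s'+u}$-measurable for $s'\ge s+5$. These variables are thus orthogonal at distance at least $5$. By reflection, the same holds for the other summand. So (9) gives
$$\mathbb E|M_u(\eta)|^2\le T\,q_n(\eta),$$
where $q_n\le C(1\wedge\eta^8)$ does not depend on $u$ and tends to $0$ pointwise.

The function $M_u$ is the transform of a measure carried by $[-u-10,-u+10]$, and it is $O(\eta^4)$ at zero. Take $\varpi=\varpi_{4,\,7/2-H}$, so that $\int\bar f^2/\varpi<\infty$. On $B'$, the Cauchy–Schwarz inequality and Lemma 3.1 yield
$$[\Delta]^2\le C\int\Big|\int_{10}^\lambda\frac{\kappa(u)}{|E_u|}M_u(\eta)du\Big|^2\varpi\,d\eta\le\frac C{T^2}\int_{10}^\lambda\!\int|M_u(\eta)|^2\varpi\,d\eta\,du .$$
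Dominated convergence gives $\mathbb E\mathbf 1_{B'}R(\Delta)=o(v_n^2)$. No rate for $\delta\to0$ has been used.

*Step 4: removing the lags below $h$.* After symmetrization, the rest of $m^E$ is $|E_0|^{-1}\int_{E_0}\mu_s\,ds$. Here $\mu_s$ has density $b(z-s,z'-s)$, and $b$ is the symmetrization of $\int_0^{10}\kappa(u)\psi(z)\psi(z'-u)du$. The kernel $b$ is admissible and supported in $[-1,11]^2$, and each of its derivatives is bounded uniformly in $n$ and $\xi$.

We describe the construction for $s=0$, on $\{I_0^+=1\}$. For other $s$ we translate it. Since $c_z-\mathsf D_z$ is affine in $z$,
$$\mu_0=2\int_0^\infty\!\!\int b(z,z+u)\,c_z\odot c_{z+u}\,dz\,du,$$
where $\odot$ is the symmetrized tensor product.

Choose $\vartheta$ equal to $-1$ on $[0,1]$, polynomial on $(1,2]$ and zero elsewhere, with $\int x^j\vartheta(x)dx=0$ for $0\le j<p$. Define $\mu_0^h$ by inserting the factor $1+\vartheta(u/h)$ in the last integral. This factor vanishes for $u\le h$.

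By (8), the $j$-th derivative in $u$ of $\int b(z,z+u)\hat c_z(\eta)\hat c_{z+u}(-\eta)dz$ is at most $C(1\wedge\eta^4)(1+|\eta|)^j$. Taylor's formula and the vanishing moments of $\vartheta$ give
$$[\mu_0^h-\mu_0]\le Ch\int\frac{1\wedge h^p(1+|\eta|)^p}{(1+|\eta|)^{2H+1}}\,d\eta\le Ch^{2H+1}.$$
Also $\|\mu_0^h-\mu_0\|\le C$. Apply Lemma 3.1 on $\mathbb R^2$, with a dummy variable $t\in[s,s+1]$. On $B'$ we obtain
$$R\Big(\frac1{|E_0|}\int_{E_0}(\mu_s^h-\mu_s)ds\Big)\le\frac CT+Ch^{4H+2}.\tag{10}$$

*Step 5: unbiased estimation of $\mu_0^h$.* For a random admissible measure $\mu$, put
$$\mathsf N(\mu)=(\mathbb E\|\mu\|^2)^{1/2}+\int\big(\mathbb E|\hat\mu(\eta,-\eta)|^2\big)^{1/2}\bar f(\eta)d\eta .$$
If $|\hat\mu(\eta,\eta')|\le Z\,\Psi(\eta)\Psi(\eta')$ with $\Psi$ even and deterministic, then
$$\mathsf N(\mu)\le2(\mathbb EZ^2)^{1/2}\int\Psi^2\bar f.\tag{11}$$

We construct an admissible measure $\tilde\mu_0$, carried and determined by the points of $\Pi\cap[-5,12]$. It vanishes when $I_0^+=0$ and satisfies
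$$\mathbb E[\tilde\mu_0\mid\mathcal G_0]=I_0^+\mu_0^h,\qquad \mathsf N(\tilde\mu_0)\le C+C\delta^{2H+3/2}\sum_x\frac{xV(x)}{\sqrt{F(x)}}.\tag{12}$$
In case (b) the sum runs over $x=2^j\epsilon_n<a$, $j\ge0$. In case (a) it is empty.

Call a measure *regular* if it has the form
$$\int b_1(z)\,c_z\otimes c_z\,dz+\iint_{z'-z\ge a\delta}b_2(z,z')\,c_z\odot c_{z'}\,dz\,dz',$$
where $b_1,b_2$ are deterministic, bounded by $C$, and supported in $[-1,12]$ and $[-1,12]^2$. By (7), a regular measure is the conditional mean of
$$\sum_{z\in\Pi}W_zb_1(z)\,c_z\otimes c_z+\sum_{z<z'\text{ in }\Pi}W_z\,\delta w\Big(\frac{z'-z}\delta\Big)b_2(z,z')\,c_z\odot c_{z'} .$$
This sum has $\mathsf N\le C$ by (8) and (11). The part $u\ge a\delta$ of $\mu_0^h$ is regular, which settles case (a).

In case (b) there remain the lags $u=x\delta$ with $\epsilon_n\le x<a$. They are rarely observed, so we reduce their variance before reweighting. For $\mathbf u=(u_1,\dots,u_p)\in[a,2a]^p$, put
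$$z_0=z,\qquad z_1=z+x\delta,\qquad z_{j+1}=z_j+\delta u_j\quad(1\le j\le p).$$
Let $P_2,\dots,P_{p+1}$ be the Lagrange basis on $z_2,\dots,z_{p+1}$, and set
$$\zeta=\mathsf D_{z_1}-\mathsf D_{z_0}-\sum_{j=2}^{p+1}\big(P_j(z_1)-P_j(z_0)\big)\mathsf D_{z_j}.$$
This measure annihilates polynomials of degree less than $p$, and its last $p$ coefficients are $O(x)$. Use Taylor's formula for $|\delta\eta|\le1$ and the triangle inequality otherwise. This gives
$$|\hat\zeta(\eta)|\le C\Psi_x(\eta),\qquad \Psi_x(\eta)=(1\wedge x|\delta\eta|)(1\wedge|\delta\eta|^{p-1}).$$
Splitting the integral at $|\eta|=1$, $1/\delta$ and $1/(x\delta)$, we find
$$\int\Psi_x^2\bar f\le C\delta^{2H}V(x).\tag{13}$$

Since $\zeta$ is admissible, each $\mathsf D_{z_j}$ in it can be replaced by $c_{z_j}$. Expanding the square,
$$2c_{z_0}\odot c_{z_1}=-\zeta\otimes\zeta+\sum_{i\le j,\ (i,j)\ne(0,1)}a_{ij}\,c_{z_i}\odot c_{z_j},\qquad |a_{ij}|\le C.$$
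Integrate this identity against $b(z_0,z_1)(1+\vartheta(x/\epsilon_n))\,dz\,\delta dx\,a^{-p}d\mathbf u$.

The sum yields a regular measure. Indeed, the terms $i=j$ have density $O(\delta)$. For $i<j$ we have $j\ge2$, hence $z_j-z_i\ge a\delta$. The change of variables $(z,u_{j-1})\mapsto(z_i,z_j)$ has Jacobian $\delta$, so the density is $O(1)$.

It remains to estimate the term containing $\zeta$. Number the points of $\Pi$ after $\tau_2$ as $s_1<s_2<\cdots$, and put $L'_i=(s_{i+1}-s_i)/\delta$. Let $\zeta_i$ be the measure $\zeta$ built on $s_i,\dots,s_{i+p+1}$. By the renewal property, the remaining term is the conditional mean of
$$-\sum_iW_{s_i}\,\delta\,b(s_i,s_{i+1})\big(1+\vartheta(L'_i/\epsilon_n)\big)\frac{\mathbf 1\{\epsilon_n\le L'_i<a\}}{g(L'_i)}\prod_{j=1}^p\frac{\mathbf 1\{a\le L'_{i+j}\le2a\}}{a\,g(L'_{i+j})}\ \zeta_i\otimes\zeta_i .$$
The part of this sum with $x\le L'_i<2x$ has transform at most $C\delta^2Z_x\Psi_x(\eta)\Psi_x(\eta')$, where
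$$Z_x=\sum_{s_i\le11}\frac{\mathbf 1\{x\le L'_i<2x\}}{g(L'_i)}.$$
Separate the diagonal terms of $Z_x^2$, and condition successively in the others. This gives
$$\mathbb E[Z_x^2\mid\mathcal G_0]\le\frac C\delta\int_x^{2x}\frac{dy}{g(y)}+\frac{Cx^2}{\delta^2}\le\frac{Cx^2}{\delta F(x)}+\frac{Cx^2}{\delta^2}.$$
Summing (11) over the dyadic values of $x$ and using (13) proves (12).

*Step 6: conclusion.* For the short lags we use $|E_0|^{-1}\int_S\tilde\mu_s\,ds$. At each pair of frequencies, the transforms of $\tilde\mu_s-I_s^+\mu_s^h$ are orthogonal for values of $s$ more than $15$ apart. This follows from the first part of (12). By Minkowski's inequality and $T=n\delta$,
$$\mathbb E\mathbf 1_{B'}R\Big(\frac1{|E_0|}\int_S(\tilde\mu_s-I_s^+\mu_s^h)ds\Big)\le\frac CT\mathsf N(\tilde\mu_0)^2\le\frac CT+C\delta^{4H+2}\Theta_n^2,$$
where
$$\Theta_n=\sum_x x^{2H+1}J_n(x)^{-1/2}.$$
Together with Steps 2 and 3 and (10), this gives
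$$\mathbb E[\mathbf 1_{B_n}R_n(\xi)]\le o(v_n^2)+Cr_n^{4H+2}+C\delta^{4H+2}\Theta_n^2 .$$

If $\gamma>\gamma_H$, the sum $\Theta_n$ is empty or, by (2), dominated by a geometric series. Hence $\Theta_n\le C\epsilon_n^{2H+1}$.

If $\gamma\le\gamma_H$, then (2) gives $\epsilon_n^{2H+1}\le\Theta_n\le C_\rho n^{-1/2}\epsilon_n^{-\rho}$ for every $\rho>0$. Moreover $1\le nF(\epsilon_n)\le Cn\epsilon_n^{\gamma/2}$. For small $\rho$ we get $\Theta_n^2\le Cn^{-1+\alpha/2}$. This is $o(v_n^2)$ because $n\ge T$. ∎

The same estimator also obeys a cruder bound that needs no regularity of $F$.

**Proposition 4.2.** *Assume (S) and $\mathbb EL^\nu<\infty$ with $\nu>1$. Put $\ell=\delta^{1-1/\nu}$. Uniformly in $\xi\in\Omega$,*
$$\mathbb E[\mathbf 1_{B_n}R_n(\xi)]\le o(v_n^2)+C\lambda\ell^{4H+2}.$$

**Proof.** Call $t\in[1,T-1]$ good if $[t-1,t+1]$ meets no gap longer than $\ell$. The other values of $t$ have total measure at most $\Gamma_n$. Take $S$ as above and $E_u=\{s\in S:s\text{ and }s+u\text{ are good}\}$. Lemma 3.2 again allows us to replace $m_\xi$ by $m^E$.

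For good $t$, cut $[t-1,t+1]$ into equal cells of length between $2p\ell$ and $4p\ell$. Each cell contains $p$ observation times at mutual distance at least $\ell$. Let $\mathcal I$ be cellwise Lagrange interpolation at these times, and put $e_t(\varphi)=y_t(\mathcal I\varphi-\varphi)$. Put $e_t=0$ for other $t$.

The measure $e_t$ is a sum of $O(1/\ell)$ pieces, one per cell. Each has total variation $O(\ell)$ and annihilates polynomials of degree less than $p$. So $|\hat e_t(\eta)|\le C|\ell\eta|^p$. Since $\bar f(\eta)\le C\ell^{2H+1}\varpi_{p,\,p-H-1/2}(\ell\eta)$, Lemma 3.1 applied to the rescaled pieces gives
$$\|e_t\|^2\le C\ell^{2H}\cdot\ell^{-1}\cdot\ell^2=C\ell^{2H+1}.$$

Define $A$ by replacing $y$ with $y+e$ in $m^E$. On $B_n$, Lemma 3.1 gives $\|A-m^E\|^2\le C\ell^{2H+1}v_n^2$. For a function $|\theta|\le1$, consider
$$C_\theta(s,t)=\int\big(\hat e_s\overline{\hat y_t}+\hat y_s\overline{\hat e_t}+\hat e_s\overline{\hat e_t}\big)\,\theta\bar f\,d\eta .$$
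By Plancherel's theorem, the first two terms have squared norm at most $CT\ell^{2p}$ in $L^2([0,T]^2)$. For the third, fix $t$, test against a function of $s$ and use Lemma 3.1. Its squared norm is then at most $CT\sup_t\|e_t\|^4$. The Cauchy–Schwarz inequality gives
$$[A-m^E]^2\le C\frac\lambda T\sup_\theta\|C_\theta\|_{L^2([0,T]^2)}^2\le C\lambda\ell^{4H+2}.\qquad∎$$

### 4.3 Can a finer resolution be reached?

**Proposition 4.3.** *Assume (S) and (D) with $\gamma>\gamma_H$, and let $f^\circ\in\mathcal F(M/2)$. There are $c,C,\rho>0$ with the following property. For every large $K$ there exist $f_{n,0},f_{n,1}\in\mathcal F$, converging uniformly to $f^\circ$, such that*
$$f_{n,1}(\xi)-f_{n,0}(\xi)\sim c\,(r_n/K)^{2H+1},\qquad \limsup_n d_{TV}(\mathbb P_{n,0},\mathbb P_{n,1})\le CK^{-2H-1-\rho}.$$
*Here $\mathbb P_{n,j}$ is the law of the observations under $f_{n,j}$.*

**Proof.** Convolve $(1+\eta^2)^{-H-1/2}$ with the squared transform of an even smooth bump supported in $[-1/2,1/2]$. We obtain a smooth spectral density $f_*\asymp(1+|\eta|)^{-2H-1}$ whose covariance $C_*$ vanishes outside $(-1,1)$. Let $\phi\ge0$ be smooth, even, non-zero and supported in $\{1/2\le|u|\le1\}$. For a constant $a\le1$ chosen below, put
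$$\ell=a\delta,\qquad x=\epsilon_n/K,\qquad h=x\delta\le\ell,$$
$$f_{n,j}(\eta)=f^\circ(\eta)+\theta_0\Big(\ell^{2H+1}f_*(\ell\eta)+j\frac{\theta_1}{2\pi}h^{2H+1}\hat\phi(h\eta)\Big),\qquad j=0,1.$$

We have $h^{2H+1}|\hat\phi(h\eta)|\le C(\ell^{-1}+|\eta|)^{-2H-1}$. So for a small $\theta_1>0$, independent of $K$, the second term in parentheses is at most half the first in absolute value. For a small $\theta_0>0$, both densities lie in $\mathcal F$. Their convergence and their difference at $\xi$ are as claimed.

Under $f_{n,j}$ we can write $X=X^\circ+\sqrt{\theta_0}(Z_j-Z_j(0))$. Here $X^\circ$ has density $f^\circ$, and $Z_j$ is an independent stationary process with covariance
$$\ell^{2H}C_*(u/\ell)+j\theta_1h^{2H}\phi(u/h).$$
Since $\mathbb P(t_{2n}\le T)\to0$, it suffices to compare the laws of $(t_i,Z_j(t_i))_{i\le2n}$.

If $L_i>x$ for all $i<2n$, the two covariance matrices coincide. The distance is therefore at most $2nF(x)$. In case (a) this vanishes for large $K$. In case (b) with $H<1$ it equals $2J_n(x)\le2K^{-4H-2-2\rho}$, by (2). In these cases we take $a=1$.

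There remains case (b) with $H\ge1$. Then $\gamma>6$, so $\mathbb EL^{-4}<\infty$. Rescale time by $\ell$ and the processes by $\ell^H$, and put $y=h/\ell=x/a$. Cut the sample at every gap longer than $1$. Given the times, the resulting clusters are independent under both laws.

Consider a cluster $z_0<\dots<z_N$, with gaps $u_1,\dots,u_N\le1$ and covariance matrices $\Sigma$ and $\Sigma+\Delta$. We claim that for all $i$ and $l$,
$$(\Sigma^{-1})_{ii}\le C^NV(u_l)^{-1}\prod_{j\ne l}u_j^{-2},\tag{14}$$
where $C$ does not depend on $a$.

The reproducing kernel Hilbert space $\mathcal H$ of $C_*$ is the Sobolev space of order $H+1/2$, with an equivalent norm. We have $(\Sigma^{-1})_{ii}\le\|\varphi\|_{\mathcal H}^2$ whenever $\varphi(z_j)=\mathbf 1_{j=i}$ for all $j$. Take
$$\varphi(t)=\chi(t-z_i)\prod_{j:\ 0<|z_j-z_i|\le1}\varphi_j(t),$$
where $\chi$ is smooth, supported in $[-1,1]$, and $\chi(0)=1$.

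Associate with each $j\ne i$ the gap adjacent to $z_j$ on the side of $z_i$. This is a bijection onto the gaps, and the associated gap is at most $|z_j-z_i|$. If that gap is not the $l$-th, take $\varphi_j(t)=(t-z_j)/(z_i-z_j)$. If it is, take
$$\varphi_j(t)=\frac12+\frac{C_*(t-z_i)-C_*(t-z_j)}{2\big(C_*(0)-C_*(z_i-z_j)\big)} .$$
The last fraction has squared $\mathcal H$-norm $1/\big(2(C_*(0)-C_*(z_i-z_j))\big)$. This is at most $C/V(u_l)$, because
$$C_*(0)-C_*(u)=\int(1-\cos u\eta)f_*(\eta)d\eta\ge cV(u)\qquad(0<u\le1).$$
Multiplication by a function with $p$ bounded derivatives is bounded on $\mathcal H$. Each affine factor therefore multiplies the norm by at most $C/|z_i-z_j|$. This proves (14).

The entries of $\Delta$ are $O(y^{2H})$. If $\Delta\ne0$, some gap satisfies $y/(2N)\le u_l\le y$, and then $V(u_l)\ge V(y)/(4N^2)$. So (14) gives
$$\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_{HS}^2\le\Big(\sum_{i,j}|\Delta_{ij}|\sqrt{(\Sigma^{-1})_{ii}(\Sigma^{-1})_{jj}}\Big)^2\le C^N\frac{y^{4H}}{V(y)^2}\sum_l\mathbf 1\{u_l\le y\}\prod_{j\ne l}u_j^{-4}.$$
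The eigenvalues of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ lie in $[-1/2,1/2]$. The left side thus bounds the Kullback–Leibler divergence of the cluster.

Sum over the starting index and over $N$, and take expectations. The total divergence is at most
$$2nF(x)\frac{y^{4H}}{V(y)^2}\sum_{N\ge1}NC^N\big(a^4\,\mathbb EL^{-4}\big)^{N-1}.$$
Fix $a$ so small that the series converges. The divergence is then at most $CJ_n(x)\le CK^{-4H-2-2\rho}$. Pinsker's inequality completes the proof. ∎

### 4.4 Central limit theorem, integrated error and minimax rate

**Theorem 4.1.** *Let $H>0$ and $\xi\in\Omega$, and assume (F) and (S). In i)–iii) assume also (D). In i), ii) and iv) let $1/(2\beta+1)<\alpha<1$.*

**i)** *If $T_n^{1-\alpha}r_n^{4H+2}\to0$, then under every sequence $f_n\in\mathcal F$ with $f_n(\xi)\to f_\infty$,*
$$T_n^{(1-\alpha)/2}\big(\tilde f_n(\xi)-f_n(\xi)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\|k\|_2^2f_\infty^2\big).$$
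*If this condition fails, no sequence of estimators has this property, even when $F$ is known. If $\gamma\le4(H\wedge1)+2$, the condition holds for all $\delta_n\to0$ and $T_n\to\infty$.*

**ii)** *Under the same condition,*
$$\mathbb E\Big[\int_{\omega_0}^{\omega_1}|\tilde f_n(\xi)-f(\xi)|^2d\xi\ \Big|\ (t_i)\Big]=\frac1{T_n^{1-\alpha}}\Big(\|k\|_2^2\int_{\omega_0}^{\omega_1}f(\xi)^2d\xi+o_P(1)\Big).$$
*If $\mathbb EL^2<\infty$, the same expansion holds for the unconditional MISE, with $o(1)$ in place of $o_P(1)$.*

**iii)** *The minimax rate for estimating $f(\xi)$ over $\mathcal F$ is*
$$\pi_n=T_n^{-\beta/(2\beta+1)}+r_n^{2H+1}.$$
*Precisely, for $\alpha=1/(2\beta+1)$ we have $\tilde f_n(\xi)-f(\xi)=O_P(\pi_n)$ uniformly on $\mathcal F$. Conversely, for some $c>0$,*
$$\liminf_n\ \inf_{\check f_n}\ \sup_{f\in\mathcal F}\mathbb P_f\big(|\check f_n-f(\xi)|\ge c\pi_n\big)\ge1/4,$$
*where the infimum is over all estimators.*

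**iv)** *Without (D), the CLT for $\tilde f_n$ and the conclusions of ii) hold if $\mathbb EL^\nu<\infty$ and $T_n\delta_n^{(4H+2)(1-1/\nu)}\to0$ for some $\nu>1$.*

**Proof.** Under (1), Proposition 4.1 gives $\sup_\xi\mathbb E[\mathbf 1_{B_n}R_n(\xi)]=o(v_n^2)$. Proposition 4.2 gives the same under the condition in iv). By (5), $\tilde f_n-\hat f_n$ is then $o_P(v_n)$ in conditional quadratic mean, uniformly on $\mathcal F$. This holds both pointwise and in $L^2(\Omega)$. Proposition 3.1 yields the CLT and the conditional MISE. The unconditional MISE follows from (6).

The same estimates give the upper bound in iii). The last assertion of i) is part of Proposition 4.1.

Suppose now that (1) fails. Then $\gamma>\gamma_H$, and $r_n^{2H+1}\ge c_0v_n$ along a subsequence, with $c_0>0$. Apply Proposition 4.3 with $f^\circ(\xi)>0$, and suppose that $\check f_n$ satisfies the CLT under both $f_{n,0}$ and $f_{n,1}$. Along the subsequence,
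$$\mathbb P_{n,0}\big(\check f_n\le f_{n,0}(\xi)\big)\to\tfrac12,\qquad \limsup\mathbb P_{n,1}\big(\check f_n\le f_{n,0}(\xi)\big)\le\tfrac12-c'K^{-2H-1},$$
with $c'>0$ independent of $K$. Hence $c'K^{-2H-1}\le CK^{-2H-1-\rho}$, which is false for large $K$.

For the lower bound in iii), it suffices to find, for each term of $\pi_n$, two densities that are separated at $\xi$ by that order and whose laws are at distance at most $1/2$. If $\gamma>\gamma_H$, Proposition 4.3 with a large fixed $K$ does this for $r_n^{2H+1}$. If $\gamma\le\gamma_H$, that term is negligible by Proposition 4.1.

The first term comes from the classical two-point argument. Take $f_0=c(1+\eta^2)^{-H-1/2}$ and
$$f_1(\eta)=f_0(\eta)+\theta b^\beta\chi\big((|\eta|-\xi)/b\big),\qquad b=T^{-1/(2\beta+1)},$$
with $\chi$ as in the preceding proof. Both lie in $\mathcal F$ for small $c$ and $\theta$. Let $\Sigma$ and $\Sigma+\Delta$ be the covariance matrices of the two corresponding stationary processes at the observed times. Let $D(u)$ be the difference of their covariance functions.

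Let $\chi_T$ equal $1$ on $[0,T]$, vanish outside $[-1,T+1]$, and have derivatives bounded independently of $T$. Let $\mathcal H$ be the reproducing kernel Hilbert space associated with $f_0$. Restriction to the sample is a contraction from $\mathcal H$ to the Euclidean space with metric $\Sigma^{-1}$. Therefore
$$\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_{HS}^2\le\|\chi_T(s)\chi_T(t)D(s-t)\|_{\mathcal H\otimes\mathcal H}^2\le CT\sum_{j\le2p}\|D^{(j)}\|_2^2\le C\theta^2 .$$
For small $\theta$, Pinsker's inequality gives a distance at most $1/2$. ∎

**Remark 4.1.** For $\beta=1$, the range of $\alpha$ is $(1/3,1)$, as in Bardet, Bertrand and Billat (2008). With $\nu$ moments, their mesh condition reads $T_n\delta_n^{(1+H)(\nu-1)/(\nu+H)}\to0$. It implies the condition in iv), and so does their condition for bounded durations. Thus $\tilde f_n$ covers all their duration laws and meshes.

The theorem concerns a different estimator and a different spectral window from theirs. The estimator requires a valid exponent $H$ and the solution of a convex program, whose cost we do not study. We make no claim of sharpness for iv).

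## 5. Applications

### Poisson sampling

For exponential durations $\gamma=1$. The same is true whenever the density has a positive finite limit at zero. The CLT and the MISE expansion then hold for every $H>0$, however slowly $\delta_n$ tends to zero.

With $\delta_n=1/\log n$ and $\beta=2$, part iii) gives an error of order $(n/\log n)^{-2/5}$. The CLT holds at rates arbitrarily close to this one. The best rate in Table 1 of Bardet and Bertrand (2010) is $n^{-4/15}$.

### Gamma and Weibull durations

Let the shape parameter be $\gamma$, let $H\ne1$, and put $\gamma^*=\gamma+4(H-1)_+$. Then $r_n\asymp\delta_nn^{-1/\gamma^*}$, and (1) becomes
$$T_n^{1-\alpha}\,\delta_n^{4H+2}\,n^{-(4H+2)/\gamma^*}\to0 .$$
This holds for every mesh $\delta_n\to0$ if and only if $(1-\alpha)\gamma^*\le4H+2$. For $H=1$ the resolution is $r_n\asymp\delta_n(\log^2n/n)^{1/\gamma}$.

### Inverse Gaussian durations

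For this law, often used for intervals between heartbeats, $\log F(x)\sim-c/x$ at zero. Hence $r_n\asymp\delta_n/\log n$ for every $H$. The exact condition is
$$T_n^{1-\alpha}(\delta_n/\log n)^{4H+2}\to0.$$
So a restriction on the mesh is unavoidable here, although the duration density is positive on the whole half-line.

## References

Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.

Bardet, J.-M. and Bertrand, P. R. (2010). A non-parametric estimator of the spectral density of a continuous-time Gaussian process observed at random times. *Scand. J. Statist.* 37, 458–476; arXiv:0805.0074.

Bardet, J.-M., Bertrand, P. R. and Billat, V. (2008). Estimation non-paramétrique de la densité spectrale d'un processus gaussien échantillonné aléatoirement. arXiv:0802.1388.

Bosserhoff, F., Francisci, G. and Stelzer, R. (2026). Estimation of Lévy-driven CARMA models under renewal sampling. arXiv:2603.06062.

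Brillinger, D. R. (1972). The spectral analysis of stationary interval functions. *Proc. Sixth Berkeley Symp.* 1, 483–513.

Bronez, T. P. (1988). Spectral estimation of irregularly sampled multidimensional processes by generalized prolate spheroidal sequences. *IEEE Trans. Acoust. Speech Signal Process.* 36, 1862–1873.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Geoga, C. J. and Beckman, P. G. (2025). Fast nonparametric spectral density estimation from irregularly sampled data. arXiv:2503.00492.

Lii, K. S. and Masry, E. (1994). Spectral estimation of continuous-time stationary processes from random sampling. *Stochastic Process. Appl.* 52, 39–64.

Masry, E. (1978). Alias-free sampling: an alternative conceptualization and its applications. *IEEE Trans. Inform. Theory* 24, 317–324.

Parzen, E. (1963). On spectral analysis with missing observations and amplitude modulation. *Sankhyā A* 25, 383–392.

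Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. *J. Time Ser. Anal.* 16, 67–103.

Srivastava, R. and Sengupta, D. (2010). Effect of inter-sample spacing constraint on spectrum estimation with irregular sampling. arXiv:1004.4686.

Stone, C. (1966). On absolutely continuous components and renewal theory. *Ann. Math. Statist.* 37, 271–275.
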